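\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Optimal oracle inequalities and an exact consistency threshold\\
for sign constrained generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high-dimensional regression, sign constraints can replace a penalty, and they need no tuning. Koike and Tanoue proved this for general convex losses under a positive eigenvalue condition with constant $\tau$ and a compatibility condition. We strengthen their theorem. The leading constant drops from five to one, the factor $\tau^{-4}$ becomes $\tau^{-2}$, and the cone in the compatibility condition is reduced to the smallest possible one. For Lipschitz losses we also improve the logarithmic factor and obtain bounds that require no sparsity. Matching lower bounds for logistic and median regression show that the worst-case error has three regimes, separated by two jumps. For logistic regression we locate the boundary of consistency exactly. With covariates bounded by one, log-odds bounded by $R$ and $p\geq n^{1+\chi}$ for a fixed $\chi>0$, it lies at $\tau^2=(1+e^R)\sqrt{\log(p/n)/(2n)}$.
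\end{abstract}

\section{Introduction}

When the number $p$ of explanatory variables exceeds the sample size $n$, a regression method needs some protection against fitting the noise. The usual protection is a penalty, as in the Lasso \cite{Tib} and its versions for other losses \cite{vdG,BvdG,ACL}. The strength of the penalty has to be chosen by the user.

If the signs of the coefficients are known, one may instead minimize the loss under these constraints alone. For the squared loss this is non-negative least squares. Meinshausen \cite{Mei} and Slawski and Hein \cite{SH} showed that it behaves like the Lasso when the convex hull of the columns of the design stays at a distance $\tau>0$ from the origin. The sparse bounds of \cite{SH} contain the factor $\tau^{-4}$, and that paper also gives a slow rate without sparsity. The bounds of \cite{Mei} have better constants, but they use a differently normalized compatibility constant and a lower bound on the non-zero coefficients. Kueng and Jung \cite{KJ} and Petersen, Bah and Jung \cite{PBJ} bound the error of non-negative least squares and least absolute deviations by a norm of the entire noise vector. Such bounds do not yield consistency at a fixed noise level.

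Koike and Tanoue \cite{KT} treated general convex losses. To our knowledge, theirs is still the strongest result of this type. For a normalized dictionary and a non-negative $s$-sparse comparison function $f^*$, their Theorem 3.1 bounds the excess risk of the sign-constrained estimator $\hat f$ by
\begin{equation}\label{eq:KT}
\cE(\hat f)\leq5\cE(f^*)+\frac{15}{c\phi^2}\Big(1+\frac3{\tau^2}\Big)^2s\lambda^2,
\end{equation}
and gives a companion bound for the $\ell_1$-error. Here $c$ is a margin constant, $\phi$ is the compatibility constant of a cone with parameter $3/\tau^2$, and $\lambda$ is a noise level, typically of order
\[
\lambda_n=\sqrt{(\log p)/n}.
\]
Their application to logistic and quantile regression also requires $s\lambda_n/(\tau^4\phi^2)$ to be small.

The purpose of this paper is to find the optimal form of \eqref{eq:KT} and its range of validity. Write $\kappa=s/(\tau\phi)^2$, where compatibility is now needed only with parameter $1/\tau$.
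\begin{enumerate}
\item We prove an oracle inequality for general convex losses which contains that of \cite{KT} (Theorem \ref{thm:main}), and a version with leading constant exactly one (Theorem \ref{thm:sharp}). For Lipschitz losses the remainder is of order $\kappa\log(e+p/\kappa)/n$. Without any sparsity or compatibility it is of order $\|f^*\|\lambda_n/\tau+\lambda_n^2/\tau^2$ (Theorem \ref{thm:lip}).
\item For logistic and median regression we show that these bounds are attained, jointly in all the parameters. The worst-case error jumps at $\kappa\asymp1/\lambda_n$ and at $\tau^2\asymp\lambda_n$ (Theorem \ref{thm:rates}). Neither jump occurs for least squares.
\item For logistic regression we find the exact constant at the second jump, where consistency is lost (Theorem \ref{thm:threshold}).
\end{enumerate}

Several of the tools are borrowed. Localization by convexity is taken from \cite[Chapter 6]{BvdG} and \cite{KT}. The margin condition of Theorem \ref{thm:sharp} is a form of the local Bernstein condition of Chinot, Lecu\'e and Lerasle \cite{CLL}, who bound the risk over an abstract convex class by a complexity fixed point. For least squares, sharp inequalities in terms of tangent cones are in \cite{Bel18}. We use Maurey's sampling method \cite{Pis}, and the fact that it improves the logarithm for an arbitrary dictionary is due to Bellec \cite{Bel19}. The threshold in Theorem \ref{thm:threshold} differs from that of Cand\`es and Sur \cite{CS}, which concerns the existence of the unconstrained estimator for Gaussian designs with $p$ proportional to $n$.

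Section \ref{sec:setting} describes the framework. Section \ref{sec:main} contains the general inequalities, and Section \ref{sec:lip} applies them to Lipschitz losses. The lower bounds and the threshold are in Section \ref{sec:opt}.

\subsection{Notation}

The standard basis of $\mathbb R^p$ is $u_1,\dots,u_p$. The vector $\beta_S$ agrees with $\beta$ on $S$ and vanishes elsewhere. The relation $\beta\succeq0$ means that no coordinate of $\beta$ is negative. We put $x_+=\max(x,0)$ and $\sgn0=1$. A function of the covariate is identified with its values at $X_1,\dots,X_n$, and $Q_nw=n^{-1}\sum_iw_i$ for any array $w$. The symbols $\lesssim$ and $\asymp$ hide positive constant factors.

\section{Setting}\label{sec:setting}

The framework is that of \cite{KT}. Let $\mathbf F$ be a real inner product space with norm $\|\cdot\|$. To each $f\in\mathbf F$ is attached an integrable random variable $L(f)$, the empirical loss. Its mean $\bar L(f)$ is assumed to have a minimizer $f^0\in\mathbf F$, and the excess risk is $\cE(f)=\bar L(f)-\bar L(f^0)$.

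Fix $\psi_1,\dots,\psi_p\in\mathbf F$ and a number $C\geq\max_j\|\psi_j\|^2$, and put $f_\beta=\sum_j\beta_j\psi_j$. The estimator is
\[
\hat\beta\in\operatorname*{arg\,min}_{\beta\succeq0}L(f_\beta),\qquad\hat f=f_{\hat\beta}.
\]
All results apply to every minimizer. If there is none, the errors are defined to be infinite. Thus each upper bound below includes the existence of $\hat\beta$.

We compare $\hat\beta$ with a vector $\beta^*\succeq0$. Its support is $S_*$, and we write $s_*=|S_*|$ and $f^*=f_{\beta^*}$.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Convexity]\label{as:convex}
Every realization of $\beta\mapsto L(f_\beta)$ is convex on $\mathbb R^p$.
\end{assumption}

\begin{assumption}[Quadratic margin]\label{as:margin}
For some $c>0$ and $\mathbf F_{\rm local}\subset\mathbf F$, we have $\cE(f)\geq c\|f-f^0\|^2$ on $\mathbf F_{\rm local}$.
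\end{assumption}

\begin{definition}[Compatibility condition]
Let $S\neq\emptyset$. The \emph{$(\Lambda,S)$-compatibility condition} holds with constant $\phi>0$ if $\phi^2\|\delta_S\|_1^2\leq|S|\,\|f_\delta\|^2$ whenever $\|\delta_{S^c}\|_1\leq\Lambda\|\delta_S\|_1$.
\end{definition}

\begin{definition}[Positive eigenvalue condition \cite{Mei,SH}]
The \emph{positive eigenvalue condition} holds with constant $\tau>0$ if $\|f_\beta\|\geq\tau\|\beta\|_1$ for all $\beta\succeq0$.
\end{definition}

Testing with basis vectors gives $\phi^2\leq C|S|$ and $\Lambda_0:=\sqrt C/\tau\geq1$. The two conditions will be used only through the following consequence.

\begin{definition}[Admissible pair]
A pair $(k,B)$ with $k>0$ and $B\geq0$ is \emph{admissible for $\beta^*$} if
\[
\|\beta-\beta^*\|_1\leq\sqrt k\,\|f_\beta-f_{\beta^*}\|+B\qquad\text{for all }\beta\succeq0.
\]
\end{definition}

\begin{lemma}\label{lem:geom}
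Let the positive eigenvalue condition hold with constant $\tau$. The following pairs are admissible for $\beta^*$.
\begin{enumerate}
\item[(a)] $k=\frac43(1+\Lambda_0)^2s_*/\phi^2$ and $B=0$, if the $(\Lambda_0,S_*)$-compatibility condition holds with constant $\phi$.
\item[(b)] $k=\tau^{-2}$ and $B=2\|f^*\|/\tau$.
\item[(c)] $k=9\Lambda_0^2|S|/\phi^2$ and $B=6\|f_{\beta^*_{S^c}}\|/\tau$, for any $S$ such that the $(2\Lambda_0,S)$-compatibility condition holds with constant $\phi$.
\end{enumerate}
\end{lemma}

\begin{rmk}
The cone parameter in \cite{KT} is $3\Lambda_0^2$. The value $\Lambda_0$ in (a) cannot be lowered at all. In $\mathbf F=\mathbb R^2$, take $\psi_1=(1,0)$ and $\psi_{2,3}=(\tau,\pm\sqrt{1-\tau^2})$. The positive eigenvalue condition holds with constant $\tau$. For each $\Lambda<1/\tau$, the $(\Lambda,\{1\})$-compatibility condition holds with constant $1-\Lambda\tau$. But $\psi_1=(\psi_2+\psi_3)/(2\tau)$, so $\beta^*=u_1$ is not identifiable even without noise.
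\end{rmk}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
Let $\beta\succeq0$ and $\delta=\beta-\beta^*$. In (a) and (c) we distinguish, as in \cite{Mei,SH,KT}, whether or not $\delta$ lies in the cone.

(a) Put $S=S_*$, $x=\|\delta_S\|_1$, $y=\|\delta_{S^c}\|_1/\Lambda_0$ and $\omega=\phi^2/s_*\leq C$. Since $\|\delta\|_1\leq(1+\Lambda_0)\max(x,y)$, it suffices to prove that $\|f_\delta\|^2\geq\frac34\omega\max(x,y)^2$. If $y\leq x$, this follows from compatibility. If $x=0$, it follows from the positive eigenvalue condition, because $\delta_{S^c}\succeq0$.

If $y>x>0$, set $g=f_{\delta_S}/x$ and $h=f_{\delta_{S^c}}/y$. Then $\|g\|^2\leq C\leq\|h\|^2$, and compatibility gives $\|g+h\|^2\geq\omega$. Hence
\[
\|f_\delta\|^2=xy\|g+h\|^2+(y-x)\big(y\|h\|^2-x\|g\|^2\big)
\geq\omega\{xy+(y-x)^2\}\geq\tfrac34\omega y^2.
\]

(b) We have $\tau\|\delta\|_1\leq\|f_\beta\|+\|f^*\|\leq\|f_\delta\|+2\|f^*\|$.

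(c) If $\|\delta_{S^c}\|_1\leq2\Lambda_0\|\delta_S\|_1$, then $\|\delta\|_1\leq3\Lambda_0\|\delta_S\|_1\leq\sqrt k\|f_\delta\|$. Otherwise, apply (b) to $\beta_{S^c}$ and $\beta^*_{S^c}$. With $b=\|f_{\beta^*_{S^c}}\|$, this gives
\[
\tau\|\delta_{S^c}\|_1\leq\|f_\delta\|+\sqrt C\|\delta_S\|_1+2b
\leq\|f_\delta\|+\tfrac\tau2\|\delta_{S^c}\|_1+2b.
\]
So $\|\delta\|_1\leq\frac32\|\delta_{S^c}\|_1\leq3(\|f_\delta\|+2b)/\tau$, and $3/\tau\leq\sqrt k$.
\end{proof}

\subsection{Oracle inequalities}

Fix a pair $(k,B)$ admissible for $\beta^*$ and a number $\lambda>0$. Define
\[
N(\delta)=\max\{\|\delta\|_1,\sqrt k\|f_\delta\|\},\qquad
\mathcal B_M(\beta')=\{\beta\succeq0:N(\beta-\beta')\leq M\}.
\]
Admissibility implies
\begin{equation}\label{eq:adm}
N(\beta-\beta^*)\leq\sqrt k\|f_\beta-f^*\|+B\qquad(\beta\succeq0).
\end{equation}
With $v(\beta)=L(f_\beta)-\bar L(f_\beta)$, let
\[
\mathbf Z_M(\beta')=\sup_{\beta\in\mathcal B_M(\beta')}\{v(\beta')-v(\beta)\},\qquad
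\mathcal T_M(\beta')=\{\mathbf Z_M(\beta')\leq\lambda M\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:convex}--\ref{as:margin} hold. Take any $M>M_0$, where
\[
M_0=\frac{k\lambda}c+2\sqrt{\frac{k\,\cE(f^*)}c},\qquad\text{and put}\qquad
\bar M=\max\Big\{M,\frac B{1-\sqrt{M_0/M}}\Big\}.
\]
Suppose that $f_\beta\in\mathbf F_{\rm local}$ for all $\beta\in\mathcal B_M(\beta^*)$. Then, on $\mathcal T_M(\beta^*)\cap\mathcal T_{\bar M}(\beta^*)$,
\[
\|\hat\beta-\beta^*\|_1\leq\bar M\qquad\text{and}\qquad\cE(\hat f)\leq\cE(f^*)+\lambda\bar M.
\]
\end{theorem}

\begin{rmk}
Theorem 3.1 of \cite{KT} is a special case. Its hypotheses allow the pair in Lemma \ref{lem:geom}(a), for which $\bar M=M$. Its radius
\[
M_\lambda=\frac{4\cE(f^*)}\lambda+\frac{12(1+3\Lambda_0^2)^2s_*\lambda}{c\phi^2}
\]
exceeds $M_0$, since $M_0\leq\cE(f^*)/\lambda+2k\lambda/c$. Its event is contained in $\mathcal T_{M_\lambda}(\beta^*)$.

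We may now take $M=2M_0$ instead. This replaces $\tau^{-4}$ by $\tau^{-2}$ and gives
\[
\cE(\hat f)\leq(1+\epsilon)\cE(f^*)+(2+4/\epsilon)k\lambda^2/c\qquad\text{for every }\epsilon>0.
\]
It also removes from the $\ell_1$-bound the term $\cE(f^*)/\lambda$, which diverges as the noise vanishes.
\end{rmk}

\begin{rmk}
The margin condition is needed only up to the radius $M$, which does not depend on $B$. The estimator itself may lie far outside $\mathbf F_{\rm local}$. This is what allows us to pass the sparsity restriction of \cite{KT}.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\beta\succeq0$ satisfy $L(f_\beta)\leq L(f^*)$, and put $\delta=\beta-\beta^*$. We claim that $N(\delta)\leq\bar M$, and may assume $N(\delta)>M$. Set $\tilde\delta=M\delta/N(\delta)$ and $\tilde f=f^*+f_{\tilde\delta}$. Then $\beta^*+\tilde\delta\in\mathcal B_M(\beta^*)$, and convexity gives $L(\tilde f)\leq L(f^*)$. Hence $\cE(\tilde f)\leq\cE(f^*)+\lambda M$. By the margin condition and the triangle inequality,
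\[
\sqrt k\|f_{\tilde\delta}\|\leq F(M):=\sqrt{k/c}\,\Big(\sqrt{\cE(f^*)+\lambda M}+\sqrt{\cE(f^*)}\Big).
\]
Since $\cE(f^*)+\lambda M_0=(\sqrt{\cE(f^*)}+\lambda\sqrt{k/c})^2$, we have $F(M_0)=M_0$. Also $F(x)/\sqrt x$ is non-increasing, so $F(M)\leq\sqrt{MM_0}$. Rescaling gives $\sqrt k\|f_\delta\|\leq\sqrt{M_0/M}\,N(\delta)$. Now \eqref{eq:adm} yields $(1-\sqrt{M_0/M})N(\delta)\leq B$, which proves the claim.

The set of such $\beta$ is therefore compact and non-empty. So $\hat\beta$ exists and lies in $\mathcal B_{\bar M}(\beta^*)$. Finally,
\[
\cE(\hat f)-\cE(f^*)\leq v(\beta^*)-v(\hat\beta)\leq\lambda\bar M.\qedhere
\]
\end{proof}

Next we obtain leading constant exactly one, with no restriction on the amount of misspecification. For this we place the margin condition at the best sign-constrained fit. That fit need not be sparse.

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{as:convex} hold. Let $\bar\beta$ minimize $\bar L(f_\beta)$ over $\beta\succeq0$, and put $\bar f=f_{\bar\beta}$ and $M=16k\lambda/c$. Suppose that
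\begin{equation}\label{eq:bern}
\bar L(f_\beta)-\bar L(\bar f)\geq c\|f_\beta-\bar f\|^2\qquad\text{for all }\beta\in\mathcal B_M(\bar\beta).
\end{equation}
Put $\bar M=\max\{M,\frac43(B+2N(\bar\beta-\beta^*))\}$. Then, on $\mathcal T_M(\bar\beta)\cap\mathcal T_{\bar M}(\bar\beta)$,
\begin{equation}\label{eq:sharp}
\cE(\hat f)+\frac\lambda7\|\hat\beta-\beta^*\|_1\leq\cE(f^*)+\frac{64k\lambda^2}c+8\lambda B.
\end{equation}
\end{theorem}

\begin{proof}
Put $x=N(\bar\beta-\beta^*)$, $\Delta=\cE(f^*)-\cE(\bar f)\geq0$ and $U=\max\{M,2B,\Delta/(4\lambda)\}$. We first show that $x\leq U$. Suppose $x>\max(M,2B)$. Then \eqref{eq:adm} gives $\sqrt k\|f^*-\bar f\|\geq x/2$. Apply \eqref{eq:bern} at $\bar\beta+(M/x)(\beta^*-\bar\beta)$. By convexity of $\beta\mapsto\bar L(f_\beta)$,
\[
\Delta\geq\frac{cM}x\|f^*-\bar f\|^2\geq\frac{cMx}{4k}=4\lambda x.
\]
Hence $x\leq U$ in all cases.

For $\beta\succeq0$ we have
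\[
\|\beta-\bar\beta\|_1\leq\sqrt k\|f_\beta-f^*\|+B+x\leq\sqrt k\|f_\beta-\bar f\|+B+2x,
\]
so $(k,B+2x)$ is admissible for $\bar\beta$. The proof of Theorem \ref{thm:main} uses $f^0$ only through the margin inequality on $\mathcal B_M(\beta^*)$. It therefore applies with $(f^0,\beta^*,B)$ replaced by $(\bar f,\bar\beta,B+2x)$, in which case $M_0=M/16$. We obtain
\[
\cE(\hat f)-\cE(\bar f)\leq\lambda\bar M,\qquad\|\hat\beta-\beta^*\|_1\leq\bar M+x.
\]
Since $\bar M\leq\frac{10}3U$ and $\frac{10}3+\frac{13}{21}<4$, the left side of \eqref{eq:sharp} is at most $\cE(\bar f)+4\lambda U$. It remains to use $4\lambda U\leq\Delta+4\lambda M+8\lambda B$.
\end{proof}

\section{Application to Lipschitz loss functions}\label{sec:lip}

Let $L(f)=n^{-1}\sum_i\ell(f(X_i),Y_i)$ with independent pairs $(X_i,Y_i)$, and let $\|f\|^2=n^{-1}\sum_iEf(X_i)^2$. We assume the following.
\begin{enumerate}
\item[{[A1]}] Each function $\ell(\cdot,y)$ is convex and $c_L$-Lipschitz.
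\item[{[A2]}] Either (F) the $X_i$ are deterministic and $|\psi_j(X_i)|\leq K$, or (G) the vectors $(\psi_j(X_i))_{j\leq p}$ have a common centered Gaussian law.
\item[{[A3]}] The minimizer $\bar\beta$ exists. The functions $\bar\ell_i(a)=E[\ell(a,Y_i)\mid X_i]$ are differentiable, and for some $c,\eta>0$, almost surely,
\[
|\bar\ell_i'(\bar f(X_i)+a)-\bar\ell_i'(\bar f(X_i))|\geq4c|a|\qquad(|a|\leq\eta).
\]
\end{enumerate}

We recall Maurey's method. Let $\mathcal G_m$ be the set of averages of $m$ vectors from $\{0,\pm u_1,\dots,\pm u_p\}$, with repetitions allowed. Then
\[
\log|\mathcal G_m|\leq\log\binom{2p+m}m\leq D_m:=m\log(e+2ep/m).
\]
Given $\|\delta\|_1\leq M$, draw $m$ independent vectors, each equal to $M\sgn(\delta_j)u_j$ with probability $|\delta_j|/M$ and to zero with the remaining probability. Write $E'$ for expectation over these draws. Their average $\delta'$ satisfies
\begin{equation}\label{eq:maurey}
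\delta'\in M\mathcal G_m,\qquad E'\delta'=\delta,\qquad E'\|f_{\delta'}-f_\delta\|^2\leq CM^2/m.
\end{equation}

\begin{theorem}\label{thm:lip}
Assume {\rm[A1]--[A3]}. Let $(k,B)$ be admissible for $\beta^*$, let $t>0$, and put
\[
\lambda=4c_L\sqrt{\frac{D_{\lceil Ck\rceil}+t}{kn}}.
\]
Suppose that $16Kk\lambda\leq c\eta$ in case {\rm(F)}, or that $16\sqrt k\lambda\leq c\eta$ in case {\rm(G)}. Then \eqref{eq:sharp} holds with probability at least $1-2e^{-t}$.
\end{theorem}

\begin{rmk}\label{rmk:rates}
Let $C=1$, and regard $c_L,c,\eta,K$ as constants. With $\kappa=s_*/(\tau\phi)^2$, Lemma \ref{lem:geom}(a) gives
\begin{equation}\label{eq:fast}
\cE(\hat f)-\cE(f^*)\lesssim\frac{\kappa\log(e+p/\kappa)+t}n.
\end{equation}
For $t\lesssim\log p$, Lemma \ref{lem:geom}(b) gives
\begin{equation}\label{eq:slow}
\cE(\hat f)-\cE(f^*)\lesssim\frac{\|f^*\|\lambda_n}\tau+\frac{\lambda_n^2}{\tau^2}.
\end{equation}
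Part (c) covers approximately sparse $\beta^*$.

In case (F) with $t\lesssim\log p$, the bound \eqref{eq:fast} applies when $\kappa\lambda_n$ is small, and \eqref{eq:slow} applies when $\lambda_n/\tau^2$ is small. If $1/\tau$ and $\|f^*\|$ are bounded, \eqref{eq:slow} is $O(\lambda_n)$, which is $O(\kappa\lambda_n^2)$ whenever $\kappa\lambda_n\gtrsim1$. The rate $\kappa\lambda_n^2$ then holds at every sparsity level, whereas \cite[Theorem 4.1]{KT} requires $s_*\lesssim1/\lambda_n$.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
We verify the hypotheses of Theorem \ref{thm:sharp}. Let $\beta\succeq0$ and $d=f_\beta-\bar f$. Optimality of $\bar\beta$ and dominated convergence give $\sum_iE[\bar\ell_i'(\bar f(X_i))d(X_i)]\geq0$. Integrating [A3] and using the monotonicity of $\bar\ell_i'$, we get
\begin{equation}\label{eq:huber}
\bar L(f_\beta)-\bar L(\bar f)\geq2c\,E\,Q_n\min(d^2,\eta|d|).
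\end{equation}
Now let $\beta\in\mathcal B_M(\bar\beta)$ with $M=16k\lambda/c$. In case (F), $|d(X_i)|\leq KM\leq\eta$, so \eqref{eq:bern} follows. In case (G), $d(X_i)$ is distributed as $\|d\|\zeta$ with $\zeta$ standard normal, and $\|d\|\leq M/\sqrt k\leq\eta$. Then \eqref{eq:bern} follows from $E\min(\zeta^2,|\zeta|)\geq E|\zeta|-\frac14>\frac12$.

It remains to show that $P(\mathbf Z_M(\bar\beta)>\lambda M)\leq e^{-t}$ for each fixed $M>0$. Let $\varepsilon_i$ be independent fair signs, independent of the data, and put $\Xi(\delta)=Q_n(\varepsilon f_\delta)$. In both cases $Ee^{b\Xi(\delta)}\leq e^{b^2\|f_\delta\|^2/(2n)}$.

The contraction principle \cite[Theorem 11.6]{BLM} states that
\[
E\Psi\Big(\sup_{x\in T}\sum_i\varepsilon_i\varphi_i(x_i)\Big)\leq E\Psi\Big(\sup_{x\in T}\sum_i\varepsilon_ix_i\Big)
\]
if $T\ni0$ is bounded, $\Psi$ is convex and non-decreasing, and the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$. Together with symmetrization, it gives, for $\gamma>0$ and $b=2\gamma c_L$,
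\[
Ee^{\gamma\mathbf Z_M(\bar\beta)}\leq E\exp\Big(b\sup_{N(\delta)\leq M}\Xi(\delta)\Big).
\]
Take $m=\lceil Ck\rceil$ in \eqref{eq:maurey}. If $N(\delta)\leq M$, then $E'\|f_{\delta'}\|^2\leq2M^2/k$. By linearity of $\Xi$,
\[
b\,\Xi(\delta)\leq\frac{b^2M^2}{nk}+\max_{\delta'\in M\mathcal G_m}\Big\{b\,\Xi(\delta')-\frac{b^2\|f_{\delta'}\|^2}{2n}\Big\}.
\]
The exponential of each term in the maximum has mean at most one. Therefore
\[
P(\mathbf Z_M(\bar\beta)>\lambda M)\leq\inf_{\gamma>0}\exp\Big(D_m+\frac{4\gamma^2c_L^2M^2}{nk}-\gamma\lambda M\Big)=e^{-t}.\qedhere
\]
\end{proof}

\begin{example}[Logistic regression]
Let $G(a)=1/(1+e^{-a})$ and $\ell(a,y)=\log(1+e^a)-ya$ for $y\in\{0,1\}$. Then $c_L=1$. For a fixed design with $|\bar f(X_i)|\leq R$, condition [A3] holds with $\eta=1$ and $4c=G'(R+1)$. The model need not be correct.
\end{example}

\begin{example}[Quantile regression]
For the check loss, $c_L=1$. Condition [A3] holds if the conditional density of $Y_i$ is at least $4c$ within distance $\eta$ of $\bar f(X_i)$. A Gaussian design with unit variances and common correlation $r\in(0,1)$ allows $\tau^2=r$ and $\phi^2=1-r$. For fixed $r$ and $t$, the estimator thus attains the rate $s_*\log(ep/s_*)/n$, without tuning, as soon as this quantity is below a constant.
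\end{example}

\section{Optimality}\label{sec:opt}

We now consider fixed designs with $|\psi_j(X_i)|\leq1$, so that $C=K=1$. We assume $f^0=f_{\beta^*}$ with $\beta^*\succeq0$ and $|f^0(X_i)|\leq R$, where $R>0$. Let $\mathcal D(\tau,R)$ be the class of such pairs of a design and a vector $\beta^*$ that satisfy the positive eigenvalue condition with constant $\tau$. The responses follow one of two models.
\begin{enumerate}
\item[(L)] Logistic regression: $P(Y_i=1)=G(f^0(X_i))$, with the logistic loss. Put $\xi_i=2Y_i-1$ and $z_i=Y_i-G(f^0(X_i))$.
\item[(M)] Median regression: $Y_i-f^0(X_i)$ has density $e^{-|x|}/2$, and $\ell(a,y)=|y-a|/2$. Put $\xi_i=\sgn(Y_i-f^0(X_i))$ and $z_i=\xi_i/2$.
\end{enumerate}
In model (L), constants may depend on an upper bound for $R$. In model (M) they do not depend on $R$.

We collect some elementary facts. The $z_i$ are independent and centered, and each ranges over an interval of length one. Put $H(d)=Q_n\min(d^2,|d|)$. For $d=f_\beta-f^0$ with $\beta\succeq0$, inequality \eqref{eq:huber} and convexity give
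\begin{equation}\label{eq:basic}
\cE(f^0+d)\gtrsim H(d),\qquad L(f^0)-L(f^0+d)\leq Q_n(zd).
\end{equation}
Splitting according to whether $|d|\leq1$ shows that
\begin{equation}\label{eq:split}
Q_n(wd)\leq\|w\|\sqrt{H(d)}+H(d)\qquad\text{if }\max_i|w_i|\leq1.
\end{equation}
Finally, where $f^0(X_i)=0$, the sign $\xi_i$ is fair and
\begin{equation}\label{eq:rem}
\ell(a,Y_i)-\ell(0,Y_i)=-\tfrac12\xi_ia+r_i(a),\qquad r_i\geq0,\quad E[r_i(a)\mid\xi_i]\leq\min(a^2,|a|).
\end{equation}
Indeed, $r_i(a)=\log\cosh(a/2)\leq a^2/8$ in (L), and $r_i(a)=(\xi_ia-|Y_i|)_+$ in (M).

\subsection{Worst-case rates}

Let $\mathcal D(\tau,R,s,\phi)$ consist of the members of $\mathcal D(\tau,R)$ with $1\leq s_*\leq s$ that satisfy the $(1/\tau,S_*)$-compatibility condition with constant $\phi$. Let $\mathcal R$ be the supremum over this class of the $0.9$-quantile of $\min\{1,\cE(\hat f)\}$. Put
\[
\kappa=\frac s{\tau^2\phi^2},\qquad\rho=\frac{R\lambda_n}\tau+\frac{\lambda_n^2}{\tau^2}.
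\]

\begin{theorem}\label{thm:rates}
Fix $\chi>0$ and consider either model. There are $c_1,c_2>0$ such that, if $n\geq8$, $p\geq n^{1+\chi}$, $\lambda_n\leq c_1$ and $\tau,\phi\in(0,1/8]$, then
\[
\mathcal R\asymp
\begin{cases}
\min\{\kappa\lambda_n^2,\rho\}&\text{if }\kappa\lambda_n\leq c_1,\\
\min\{1,\rho\}&\text{if }\kappa\lambda_n\geq c_2\text{ and }\lambda_n/\tau^2\leq c_1,\\
1&\text{if }\lambda_n/\tau^2\geq c_2.
\end{cases}
\]
The same holds with $\lambda_n\|\hat\beta-\beta^*\|_1$ in place of $\cE(\hat f)$. The constants depend only on $\chi$ and, in model {\rm(L)}, on an upper bound for $R$.
\end{theorem}

\begin{rmk}
Suppose $R/\tau$ is large. As $\kappa$ passes $1/\lambda_n$, the error jumps from order $\lambda_n$ to order $\min\{1,R\lambda_n/\tau\}$. So the condition $k\lambda\lesssim1$ in case (F) of Theorem \ref{thm:lip} is necessary in general. For least squares with Gaussian errors the margin condition is global, and Theorem \ref{thm:main} gives the bound $\min\{\kappa\lambda_n^2,\rho\}$ in all three regimes.
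\end{rmk}

All the lower bounds come from one construction. It satisfies compatibility for every cone parameter, so the stronger hypothesis of \cite{KT} would not improve the rates.

\begin{lemma}\label{lem:lower}
Let $n\geq8$, $\tau,\phi\leq1/8$ and $\epsilon=10^{-6}$. Let $m\geq1$ be a power of two and $q\geq1$ an integer, with $m(2^q+1)\leq p$ and $4mq\leq n$. Put $\mu=\sqrt{q/n}$. Consider one of the cases
\[
\text{\rm(a) }h=\tau^{-2};\qquad\text{\rm(b) }h=\kappa\text{ and }m\mu\leq R/\tau.
\]
Suppose that $m\leq h$ or $h\mu\geq1/\epsilon$. Then, for some member of $\mathcal D(\tau,R,s,\phi)$, with probability greater than $1/10$,
\[
\cE(\hat f)\gtrsim m\mu^2\qquad\text{and}\qquad\lambda_n\|\hat\beta-\beta^*\|_1\gtrsim m\mu^2.
\]
\end{lemma}

\begin{rmk}
The logarithm in \eqref{eq:fast} is also optimal. For any $p\geq3\kappa$, take case (b) with $m\in(\kappa/2,\kappa]$ and $q=\lfloor\log_2(p/m-1)\rfloor$. If $4mq\leq n$ and $m\mu\leq R/\tau$, the lower bound is of order $\kappa\log(e+p/\kappa)/n$.
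\end{rmk}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
\emph{Step 1: the design.} In case (a), put $s'=1$, $\theta=0$ and $h'=h$. In case (b), let $s'$ be the largest power of two not exceeding $\min(s,m)$, and put $\theta=2\tau$ and $h'=s'/(\tau\phi)^2$; here either $s'=m$ or $s'>s/2$. In both cases $h'\geq64$, and
\begin{equation}\label{eq:alt}
m\leq2h'\qquad\text{or}\qquad h'\mu\geq1/(2\epsilon).
\end{equation}
Partition the observations into the following cells:
\begin{itemize}
\item a cell $A$ of size $\alpha n=\lceil8n/h'\rceil$;
\item cells $J_r$, $2\leq r\leq s'$, each of size $\lfloor n/(4s')\rfloor\geq n/(8s')$;
\item cells $J_{b,r}$, $1\leq b\leq q$, $1\leq r\leq m$, each of size $\lfloor n/(4mq)\rfloor\geq n/(8mq)$, with union $J$;
\item a remaining cell $I$, which has at least $n/4$ points.
\end{itemize}
Let $S=\{1,\dots,s'\}$. Label the other indices by pairs $(l,\sigma)\in\{1,\dots,m\}\times\{\pm1\}^q$, using each label at least once. Let $W$ and $W'$ be Hadamard matrices of orders $m$ and $s'$, the first row of $W'$ consisting of ones. Define the columns by
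\[
\begin{array}{c|cccc}
&I&A&J_r&J_{b,r}\\\hline
\psi_j,\ j\in S&1&0&W'_{rj}&0\\
\psi_{(l,\sigma)}&\theta&1&0&\sigma_bW_{lr}
\end{array}
\]
and let $\beta^*=(R/s')\sum_{j\in S}u_j$. Then $f^0=R1_I$.

For $\delta\in\mathbb R^p$, put $x=\sum_{j\notin S}\delta_j$ and $y=\sum_{j\in S}\delta_j$. Regarding $\delta_S$ as a vector in $\mathbb R^{s'}$, we have $y=(W'\delta_S)_1$ and
\[
\|f_\delta\|^2\geq\tfrac14(y+\theta x)^2+\alpha x^2+\frac1{8s'}\sum_{r\geq2}(W'\delta_S)_r^2.
\]
If $x,y\geq0$, the first two terms sum to at least $\tau^2(x+y)^2$. In case (a) this follows from $\alpha\geq8\tau^2$, and in case (b) from $\theta=2\tau$. Thus the positive eigenvalue condition holds.

For arbitrary $x,y$, the Cauchy--Schwarz inequality bounds the same two terms below by $y^2/(4+\theta^2/\alpha)$. Moreover $4+\theta^2/\alpha\leq4+s'/(2\phi^2)\leq s'/\phi^2$. Hence
\[
\|f_\delta\|^2\geq\frac{\phi^2}{s'}\|W'\delta_S\|_2^2=\phi^2\|\delta_S\|_2^2\geq\frac{\phi^2}{s'}\|\delta_S\|_1^2.
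\]
So compatibility holds for every cone parameter.

\emph{Step 2: a feasible point with small loss.} Put
\[
\zeta_{lb}=\sum_rW_{lr}Q_n(\xi1_{J_{b,r}}),\qquad\sigma^l=(\sgn\zeta_{lb})_{b\leq q},\qquad\Gamma=\frac1m\sum_{l,b}|\zeta_{lb}|.
\]
Each $n\zeta_{lb}$ is a sum of at least $n/(8q)$ independent fair signs. Khintchine's inequality with the best constant \cite{Sza} gives $E|\zeta_{lb}|\geq(E\zeta_{lb}^2/2)^{1/2}$. Thus $E\Gamma\geq\mu/4$ and, by Minkowski's inequality, $E\Gamma^2\leq2(E\Gamma)^2$. The Paley--Zygmund inequality yields $P(\Gamma\geq\mu/16)\geq9/32$. Independently, $Q_n(\xi1_A)\geq0$ with probability at least $1/2$.

Let $M=\epsilon m\mu$ and
\[
\delta=\frac Mm\sum_{l=1}^mu_{(l,\sigma^l)}-\frac{\theta M}{s'}\sum_{j\in S}u_j.
\]
Since $\theta M\leq R$, we have $\beta^*+\delta\succeq0$. The function $f_\delta$ vanishes outside $A\cup J$ and equals $M$ on $A$. Also $Q_n(\xi f_\delta1_J)=M\Gamma$, and $Q_n(f_\delta^21_J)\leq M^2/m$ by orthogonality of the rows of $W$. By \eqref{eq:rem},
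\[
L(f^0)-L(f^0+f_\delta)=\tfrac12M\Gamma+\tfrac12MQ_n(\xi1_A)-V,
\]
where $V\geq0$ is the contribution of the $r_i$. As $\delta$ depends only on the signs $\xi$, \eqref{eq:rem} and \eqref{eq:alt} give
\[
EV\leq\alpha\min(M^2,M)+\frac{M^2}m\leq\frac8{h'}\min(M^2,M)+\frac{2M^2}m\leq18\epsilon M\mu.
\]
Hence $P(V>M\mu/64)\leq0.01$. With probability at least $9/64-0.01$, any minimizer therefore satisfies
\begin{equation}\label{eq:gain}
L(f^0)-L(\hat f)\geq\epsilon m\mu^2/64.
\end{equation}

\emph{Step 3: a small loss forces a large error.} The function $d=\hat f-f^0$ is constant on each of at most $3mq$ cells. Let $\bar z$ be the array of cell averages of $z$. Then $Q_n(zd)=Q_n(\bar zd)$ and $E\|\bar z\|^2\leq3m\mu^2$. By the Markov and Hoeffding inequalities, with probability at least $0.98$,
\[
\|\bar z\|^2\leq300m\mu^2,\qquad\max_j|Q_n(z\psi_j)|\lesssim\lambda_n.
\]
Combining \eqref{eq:gain} with \eqref{eq:basic} and \eqref{eq:split}, we get
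\[
m\mu^2\lesssim\sqrt{m\mu^2H(d)}+H(d),\qquad m\mu^2\lesssim\lambda_n\|\hat\beta-\beta^*\|_1.
\]
The first inequality implies $\cE(\hat f)\gtrsim H(d)\gtrsim m\mu^2$. Finally, $9/64-0.03>1/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
For the upper bounds, apply Theorem \ref{thm:lip} with $t=4$ to the pairs (a) and (b) of Lemma \ref{lem:geom}. In both cases $\lambda\lesssim\lambda_n$. Pair (a) is allowed in the first regime, and pair (b) in the first two. The third upper bound is trivial.

For the lower bounds, take $q=\lfloor\log_2(p/n)\rfloor$. If $c_1$ is small, then $n$ is large, $1\leq q\leq n/4$ and $\mu\asymp\lambda_n$. Given $m_0\geq1$, let $m$ be the largest power of two not exceeding $\min\{m_0,n/(4q)\}$. The size conditions of Lemma \ref{lem:lower} then hold, and $m\mu^2\asymp\min\{m_0\lambda_n^2,1\}$.

Case (a) with $m_0=\tau^{-2}$ gives $\mathcal R\gtrsim\min\{\lambda_n^2/\tau^2,1\}$. If $R/(\tau\mu)<1$, this settles the first two regimes, because then $\rho\lesssim\lambda_n^2/\tau^2$. Otherwise, combine it with case (b), taking $m_0=\min\{\kappa,R/(\tau\mu)\}$ in the first regime and $m_0=R/(\tau\mu)$ in the second. In the third regime, use case (a) with $m_0=\infty$. In the last two applications $h\mu\geq1/\epsilon$ if $c_2$ is large. The same choices apply to the $\ell_1$-error.
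\end{proof}

\subsection{The exact threshold for logistic regression}

\begin{theorem}\label{thm:threshold}
Consider model {\rm(L)}, and fix $R,\chi,\vartheta>0$. Let $n\to\infty$ with $p\geq n^{1+\chi}$ and $\log p=o(n)$, and put
\[
\tau_n^2=\vartheta\,(1+e^R)\sqrt{\frac{\log(p/n)}{2n}}.
\]
\begin{enumerate}
\item[(i)] If $\vartheta>1$, then $\sup_{\mathcal D(\tau_n,R)}P(\cE(\hat f)>r)\to0$ for every $r>0$.
\item[(ii)] If $\vartheta<1$, there are $r>0$ and members of $\mathcal D(\tau_n,R)$ with $s_*=1$ for which $P(\cE(\hat f)>r)\to1$.
\end{enumerate}
\end{theorem}

\begin{rmk}
Part (i) uses neither sparsity nor compatibility. The constant comes from a balance of two slopes. Adding a large mass $x$ to the coefficients costs at least about $x\tau^2/(1+e^R)$ in loss, while fitting the noise gains at most about $x\sqrt{\log(p/n)/(2n)}$. The proof separates these two effects by capping the loss, and treats them with Maurey approximations at two different scales. The use of several scales is in the spirit of \cite{RV}.
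\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Put $\nu=\sqrt{\log(p/n)/(2n)}$ and $\pi_0=1/(1+e^R)$. Then
\[
\nu\to0,\qquad\lambda_n\leq\nu\sqrt{2+2/\chi},\qquad\pi_0\tau_n^2=\vartheta\nu.
\]
Each $\xi_i$ takes each of its two values with probability at least $\pi_0$.

\medskip
(i) All error terms and probabilities in this part are uniform over the class. Fix $w>0$ and put
\[
M=w/\nu,\qquad\epsilon=\nu^{1/4},\qquad T=\epsilon M-R,
\]
so that $T\to\infty$. For the logistic loss, $L(f^0+d)-L(f^0)=\cE(f^0+d)-Q_n(zd)$. By Hoeffding's inequality, $\max_j|Q_n(z\psi_j)|\leq\lambda_n$ with probability at least $1-2/p$. On this event,
\begin{equation}\label{eq:crude}
L(f^0+f_\delta)\leq L(f^0)\quad\Longrightarrow\quad\cE(f^0+f_\delta)\leq\lambda_n\|\delta\|_1.
\end{equation}
Call $\delta$ \emph{bad} if $\beta^*+\delta\succeq0$, $\|\delta\|_1=M$ and $L(f^0+f_\delta)\leq L(f^0)$. We show that, with probability tending to one, there is no bad vector. By convexity, $\hat\beta$ then exists and $\|\hat\beta-\beta^*\|_1<M$. So \eqref{eq:crude} gives $\cE(\hat f)\leq w\sqrt{2+2/\chi}$, which suffices because $w$ is arbitrary.

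\emph{Step 1: capping the loss.} We have $\ell(a,Y_i)=-\log G(\xi_ia)$. Define
\[
\ell_T(a,Y_i)=-\log\{G(\xi_ia)+e^{-T}\},
\]
and let $L_T$ be the corresponding empirical loss. The difference
\[
\ell(a,Y_i)-\ell_T(a,Y_i)=\log(1+e^{-T}+e^{-T-\xi_ia})
\]
is convex in $a$ and is at least $(-\xi_ia-T)_+$. The first property gives $\ell_T''\leq\ell''\leq1/4$. With $\Phi_\epsilon(g)=Q_n(-\xi g-\epsilon)_+$, the second gives
\begin{equation}\label{eq:cap}
L(f^0+f_\delta)\geq L_T(f^0+f_\delta)+M\Phi_\epsilon(f_\delta/M).
\end{equation}

\emph{Step 2: the gain in the capped loss.} For any fixed $f$, summing over the two values of each $\xi_i$ gives
\[
E\exp\{nL(f^0)-nL_T(f)\}=(1+2e^{-T})^n.
\]
Take $m=\lceil w/(4\nu^2)\rceil$. By a union bound, with probability at least $1-1/n$,
\[
\max_{\delta'\in M\mathcal G_m}\{L(f^0)-L_T(f^0+f_{\delta'})\}\leq2e^{-T}+\frac{D_m+\log n}n.
\]
For $\|\delta\|_1\leq M$, the bound $\ell_T''\leq1/4$ and \eqref{eq:maurey} give
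\[
E'L_T(f^0+f_{\delta'})\leq L_T(f^0+f_\delta)+\frac{M^2}{8m}.
\]
Here $M^2/(8m)\leq w/2$. Also $p/m\sim(2/w)(p/n)\log(p/n)$, so $\log(e+2ep/m)\sim\log(p/n)=2n\nu^2$ and $D_m/n\to w/2$. Consequently
\begin{equation}\label{eq:capgain}
\inf_{\|\delta\|_1\leq M}L_T(f^0+f_\delta)\geq L(f^0)-w-o(1).
\end{equation}

\emph{Step 3: a uniform lower bound for $\Phi_\epsilon$.} Take $m_1=\lceil\epsilon^{-3}\rceil$. Fix $g'=f_{\delta'}$ with $\delta'\in\mathcal G_{m_1}$. The variables $U_i=(-\xi_ig'(X_i)-2\epsilon)_+$ are independent and lie in $[0,1]$. For $\gamma>0$ they satisfy
\[
EU_i\geq\pi_0(|g'(X_i)|-2\epsilon)_+,\qquad Ee^{-\gamma U_i}\leq\exp\{-(\gamma-\gamma^2/2)EU_i\}.
\]
Choose $\gamma=\nu^{1/8}$ and $t=(m_1+1)\log(2p+1)$. Then $t=O(n\nu^{5/4})$, so $t/(\gamma n)=o(\nu)$. There are at most $(2p+1)^{m_1}$ functions $g'$. By a Chernoff bound, with probability at least $1-1/(2p+1)$ all of them satisfy
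\begin{equation}\label{eq:coarse}
\Phi_{2\epsilon}(g')\geq(1-\gamma/2)\pi_0Q_n(|g'|-2\epsilon)_+-t/(\gamma n).
\end{equation}
Now let $g$ be any combination of the $\psi_j$ whose coefficients have $\ell_1$-norm at most one. At each design point, its Maurey approximation $g'$ with $m_1$ terms is an average of independent variables in $[-1,1]$. Hoeffding's inequality gives
\[
E'Q_n(|g-g'|-\epsilon)_+\leq4e^{-m_1\epsilon^2/2}=o(\nu).
\]
Choose a realization $g'$ for which this bound holds. Pointwise,
\begin{align*}
(-\xi g'-2\epsilon)_+&\leq(-\xi g-\epsilon)_++(|g-g'|-\epsilon)_+,\\
(|g|-3\epsilon)_+&\leq(|g'|-2\epsilon)_++(|g-g'|-\epsilon)_+.
\end{align*}
So \eqref{eq:coarse} implies, simultaneously for all such $g$,
\begin{equation}\label{eq:phi}
\Phi_\epsilon(g)\geq(1-\gamma/2)\pi_0Q_n(|g|-3\epsilon)_+-o(\nu).
\end{equation}

\emph{Step 4: there is no bad vector.} Work on the three events above. Suppose that $\delta$ is bad, and put $g=f_\delta/M$. By Lemma \ref{lem:geom}(b),
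\[
\|g\|\geq\tau_n-2R/M=(1-o(1))\tau_n.
\]
We have $|g|\leq1$, and $3\epsilon M\geq1$ for large $n$. Therefore
\[
g^2-(|g|-3\epsilon)_+\leq\min(g^2,3\epsilon|g|)\leq\frac{3\epsilon}M\min(f_\delta^2,|f_\delta|).
\]
By \eqref{eq:basic} and \eqref{eq:crude}, $H(f_\delta)=O(\nu M)$. Hence
\[
Q_n(|g|-3\epsilon)_+\geq\|g\|^2-O(\epsilon\nu)\geq(1-o(1))\tau_n^2,
\]
and \eqref{eq:phi} gives $M\Phi_\epsilon(g)\geq\vartheta w-o(1)$. Together with \eqref{eq:cap} and \eqref{eq:capgain}, this yields
\[
L(f^0+f_\delta)-L(f^0)\geq(\vartheta-1)w-o(1)>0
\]
for large $n$, a contradiction.

\medskip
(ii) Let $A$ be a set of $\lceil n\tau_n^2\rceil$ observations. Then $|A|\to\infty$ and $n':=n-|A|\sim n$. Let every column equal one on $A$. Outside $A$, let $\psi_1$ vanish, and fill the other columns with independent fair signs, independent of the responses. Put $\beta^*=Ru_1$, so that $f^0=R1_A$. Every realization of this design belongs to $\mathcal D(\tau_n,R)$.

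Form $n$ disjoint groups of $N=\lfloor(p-1)/n\rfloor$ columns among $\psi_2,\dots,\psi_p$. From each group select the first column maximizing $\sum_{i\notin A}\xi_i\psi_j(X_i)$, and let $g$ be the average of the selected columns. The products $\xi_i\psi_j(X_i)$ with $i\notin A$ and $j\geq2$ are independent fair signs. By symmetry in $i$, each $\xi_ig(X_i)$ with $i\notin A$ is thus an average of $n$ independent signs with a common mean $\mu$. Here $n'\mu$ is the expected maximum of $N$ independent sums of $n'$ fair signs.

We claim that $\mu\sim\sqrt{2(\log N)/n'}\sim2\nu$. The upper bound is the sub-Gaussian maximal inequality. For the lower bound, let $\Sigma$ be one such sum. The moderate deviation principle \cite[Theorem 3.7.1]{DZ} gives $\log P(\Sigma\geq y\sqrt{n'})\sim-y^2/2$ when $y\to\infty$ and $y=o(\sqrt{n'})$. Hence, for each fixed $b\in(0,1)$, the maximum exceeds $b\sqrt{2n'\log N}$ with probability tending to one. Its negative part has mean at most $\sqrt{n'}$, and the claim follows.

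Since $EQ_n[(\xi g-\mu)^21_{A^c}]\leq1/n=o(\nu^2)$, we obtain
\[
Q_n(\xi g1_{A^c})=(2+o_P(1))\nu,\qquad Q_n(g^21_{A^c})=(4+o_P(1))\nu^2.
\]
Consider the feasible function $f^0+xg$ with $x=(1-\vartheta)/\nu$. On $A$, its loss exceeds that of $f^0$ only where $Y_i=0$, and there by at most $x$. The proportion of such points in $A$ tends to $\pi_0$ in probability. Using \eqref{eq:rem} outside $A$, we get
\[
L(f^0+xg)-L(f^0)\leq x\vartheta\nu-x\nu+\tfrac12x^2\nu^2+o_P(1)=-\tfrac12(1-\vartheta)^2+o_P(1).
\]
So, with probability tending to one, any minimizer has $L(f^0)-L(\hat f)\geq(1-\vartheta)^2/3$. By \eqref{eq:basic} and \eqref{eq:split}, this forces $\cE(\hat f)>r$ for some $r=r(\vartheta,R)>0$. By Fubini's theorem, for each $n$ there is a fixed realization of the design for which the probability is at least as large.
\end{proof}

\section{Conclusion}

We have sharpened the oracle inequality of Koike and Tanoue for sign-constrained estimation with a convex loss. The effective sparsity is $s/(\tau\phi)^2$, and the leading constant can be taken to be one. For logistic and median regression the resulting rates are the worst-case rates of this estimator, apart from two windows of constant relative width around the jumps. For logistic regression the point at which consistency is lost is determined exactly. We have not determined the exact constant for median regression, or the one at the jump $\kappa\asymp1/\lambda_n$.

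\end{document}
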